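# Stable Sparse Channel Estimation from Uniformly Downsampled Random Pilots at the Optimal ADC Speed

Claude

*Autonomous unpublished manuscript*

***Abstract*— An OFDM receiver with a slow ADC observes $M$ equally spaced samples of the convolution of a random pilot with an $S$-sparse channel of length $N$, where $M$ divides $N$. Meng, Yin, Li, Nguyen and Han proved stable recovery from $O(S^2\log(N/S))$ samples, and later work gives $O(S\log^2S\log^2N)$. We show that $O(S\log N)$ equally spaced samples suffice, both for Gaussian pilots and for unit-amplitude pilots with random phases. At this speed, with high probability, the lower restricted isometry inequality holds and $\ell_1$ minimization stably recovers all sparse channels. For unit-amplitude pilots the full restricted isometry property also holds, with a constant that depends on $N/M$. For $S\ge2$ and $N/M\ge2$, no estimator is uniformly stable under these pilots with a smaller order of samples. Arbitrary sampling sets are not treated.**

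## I. Introduction

A multipath channel has few significant taps, so compressive sensing (CS) can resolve it more finely than the receiver samples it. Meng et al. [1] proposed to send a random pilot through a DAC of speed $N$ and to receive it with an ADC of speed $M<N$. Their main theorem states that, for Gaussian pilots and any fixed sampling set, the sensing matrix has the restricted isometry property (RIP) of order $S$ when $M\gtrsim S^2\log(N/S)$. They raised the possibility of replacing $S^2$ by $S$.

Other results fall into two classes. In the first, the sampling set is fixed. Rauhut, Romberg and Tropp [2] obtained the exponent $3/2$. Krahmer, Mendelson and Rauhut [3] obtained $M\gtrsim S\log^2S\log^2N$, which is the best published bound we know, even for equally spaced samples. Romberg and Neelamani [4] studied the closely related model of concatenated circulant blocks. In the second class the sampling set is random, and fewer logarithms are needed [5], [6]. Those results do not apply to an ADC with a regular clock.

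For the related problem of randomly sampled flat unitary matrices, Burstein, Iosevich and Krause recently reached $S\log(2S)\log(2eN/S)$ rows [7]; see also [8]. When a fixed fraction of the rows is kept, this still exceeds $S\log N$ by a factor $\log\log N$.

This paper determines the order of the ADC speed for the uniform downsampling used in the system of [1].

- For both pilot types of [1], $M\gtrsim S\log N$ gives the lower RIP inequality and uniform stable $\ell_1$ recovery (Theorems 1 and 2).
- For unit-amplitude pilots and a fixed ratio $N/M$, the same order gives the full RIP (Theorem 1).
- For both pilot types, with $S\ge 2$ and $N/M\ge2$, this order is necessary (Theorem 3).

Unlike [1]–[3], we need equally spaced samples. For Gaussian pilots we do not claim the upper RIP inequality, which can fail at this speed (Section IV-B). Stable recovery therefore holds in a range that the two-sided RIP cannot certify.

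Section II sets up the model. Section III proves the isometry bounds. Section IV gives the recovery guarantee and the matching lower bound, and Section V concludes.

## II. OFDM System Model

Let $N=LM\ge2$ with $L$ an integer. The pilot $x$ and the channel $h$ are indexed by $\mathbb Z_N$, and $\mathbf X,\mathbf H$ denote their unitary DFTs. As in [1], the $\mathbf X(k)$ are independent and of one of two types:

- type (i): complex Gaussian, normalized so that $\mathbb E|\mathbf X(k)|^2=1$;
- type (ii): uniform on the unit circle.

With $\otimes$ denoting circular convolution and $\xi$ the noise, the receiver observes

$$y=Ah+\xi,\qquad (Ah)_m=M^{-1/2}(x\otimes h)_{Lm},\quad m\in\mathbb Z_M. \tag{1}$$

Downsampling folds $L$ subcarriers onto each frequency $\omega\in\mathbb Z_M$. Put

$$z_\omega(h)=\sum_{k\equiv\omega\ (\mathrm{mod}\ M)}\mathbf X(k)\mathbf H(k),\qquad w_h(\omega)=\sum_{k\equiv\omega\ (\mathrm{mod}\ M)}|\mathbf H(k)|^2,$$

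and $w_h(W)=\sum_{\omega\in W}w_h(\omega)$. The vector $(z_\omega(h))_\omega$ is the unitary DFT of $Ah$, and different $\omega$ involve disjoint groups of pilot symbols. For both types,

$$\|Ah\|_2^2=\sum_\omega|z_\omega(h)|^2,\qquad \mathbb E(\operatorname{Re}z_\omega)^2=\tfrac12w_h(\omega),\qquad \mathbb E|z_\omega|^4\le2w_h(\omega)^2. \tag{2}$$

## III. CS by Random Convolution and Uniform Downsampling

### A. Proof Sketch

We first prove an uncertainty principle: a function whose spectrum meets every cheaply described set sparsely cannot concentrate in time. It follows that the folded spectrum $w_h$ of a sparse channel has an approximate envelope with a short description. We then prove concentration for all such envelopes at once.

Several ingredients have precedents. Counting additive structures through a small generating subset follows Green [10]. Lemma 5 is Forster's scaling [11], used as in Dvir, Saraf and Wigderson [12]. Random sparsification is Maurey's method, as in [13]. The descent in Section III-D, with one potential for all amplitude levels, is the device of [7]–[9].

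Fix $0<\varepsilon\le1/14$. Constants $D\ge1$ and then $K\ge1$ will be chosen depending only on $\varepsilon$. Set

$$\lambda=\frac{M}{KS},\quad \kappa=D\lambda,\quad J=\lfloor2\lambda\rfloor,\quad p=\lambda^{-22},\quad \eta=\lambda^{-900}.$$

We assume that $\lambda\ge\log N$, so $M\le e^\lambda$, and that $\lambda$ is large in terms of $\varepsilon,D,K$. Both hold when $M\ge C_\varepsilon S\log N$. The letters $C,c$ denote positive absolute constants. The symbol $o(1)$ refers to $\lambda\to\infty$ with $\varepsilon,D,K$ fixed, uniformly in everything else.

### B. Background

We quote three results.

**Lemma 1** (Rado–Horn [14]). *If every subfamily $I$ of a finite family of vectors satisfies $|I|\le k\dim\operatorname{span}I$, with $k$ an integer, then the family is a union of $k$ linearly independent families.*

**Lemma 2** ([15], [16]). *If $g$ is a standard real Gaussian vector and $\phi$ is Lipschitz, then*
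$$\mathbb E\exp\inf_{g'}\{\phi(g')+\tfrac12\|g-g'\|_2^2\}\le\exp\mathbb E\phi(g).$$

**Lemma 3** (contraction [17]). *Let $\epsilon_i$ be independent random signs and $\phi:\mathbb R\to\mathbb R$ be 1-Lipschitz. For bounded real functions $F,t_1,\dots,t_n$ on any set,*
$$\mathbb E\sup\Big[F+\sum_i\epsilon_i\phi(t_i)\Big]\le\mathbb E\sup\Big[F+\sum_i\epsilon_it_i\Big].$$

### C. An Uncertainty Principle

Functions on $\mathbb Z_M$ are normed with the uniform probability measure. We write $f=\sum_\omega\hat f(\omega)e_\omega$, where $e_\omega(t)=e^{2\pi\mathrm i\omega t/M}$. The operator $P_V$ keeps the frequencies in $V$. The clipping $[f]_B=f\min(1,B/|f|)$ is pointwise 1-Lipschitz in $f$.

#### 1) Test Sets

A *test set of order $n\ge1$* is a subset of $\mathbb Z_M$ of one of the following forms.

- **(a)** $U+U'$, where $|U|,|U'|\le n$.
- **(b)** $\{\omega:|\sum_{i\le n}\alpha_ie_\omega(t_i)|\ge r\}$, where $\alpha_i\in\{0,\pm1,\pm\mathrm i\}$, $t_i\in\mathbb Z_M$ and $r>0$.
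- **(c)** $\{|\hat F|\ge r\}$, where $r>0$ and $F=\prod_{i=1}^3[q_i]_{\lambda^3/p}$. Each $q_i$ has at most $n$ nonzero Fourier coefficients, all in $e^{-2\lambda}(\mathbb Z+\mathrm i\mathbb Z)$ and of modulus at most 1.
- **(d)** $\{\varphi(v):v\in E\cap\mathbb Z^m,\ \|v\|_1\le3\}$, where $m\log(2m)\le n\lambda$. Here $E\subset\mathbb R^m$ has a basis of integer vectors of $\ell_1$ norm at most 12, and the homomorphism $\varphi:E\cap\mathbb Z^m\to\mathbb Z_M$ vanishes on all but at most $n$ basis vectors.

*There are at most $e^{Cn\lambda}$ test sets of order $n$.* For (a)–(c) this is a direct count, since a function has at most $M+1$ superlevel sets.

For (d), given $m$, there are at most $(2m+1)^{12m}$ bases and $2^mM^n$ choices of $\varphi$ on a basis. By Hadamard's inequality, the basis generates a sublattice of index at most $12^m$ in $E\cap\mathbb Z^m$. Two extensions of $\varphi$ differ by a homomorphism from the finite quotient to $\mathbb Z_M$. Since $\mathbb Z_M$ is cyclic, there are at most $12^m$ of these.

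Call $V\subset\mathbb Z_M$ *scattered* if

$$|V\cap W|\le\kappa n+\eta|W|\quad\text{for every $n$ and every test set $W$ of order $n$.} \tag{3}$$

For the rest of this subsection, $V_0,\dots,V_J$ are disjoint scattered sets with $V_j=-V_j$, and

$$\sum_j2^{-j}|V_j|\le1,\qquad |\hat f|\le\sum_j2^{-j/2}1_{V_j}. \tag{4}$$

We refer to $j$ as the level. Call a function *flat* if it is within $o(1)$ in $L^2$ of a function of $L^4$ norm at most $C\kappa^{1/4}$. We shall show that $f$ is flat.

#### 2) Two Counting Lemmas

For $U_j\subset V_j$, put $U=\bigcup_jU_j$ and $\sigma=\sum_j2^{-j}|U_j|$. Summing a geometric series gives

$$\sum_{j,j'}2^{-(j+j')/2}\min(|U_j|,|U_{j'}|)\le7\sigma. \tag{5}$$

**Lemma 4.** *Suppose that for each $j_1,\dots,j_4$ there is a symmetric relation on $\bigcup_iU_{j_i}$, relating each point to at most $\Delta$ points, such that every solution of $a_1+a_2=a_3+a_4$ with $a_i\in U_{j_i}$ has related entries in two different positions. Then $\|P_Uf\|_4^4\le C\Delta\sigma^2$.*

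*Proof.* In the expansion of $\|P_Uf\|_4^4$, each solution contributes at most $2^{-(j_1+\dots+j_4)/2}$. The number of solutions with $a_1,a_2$ related is at most $\Delta\min(|U_{j_1}|,|U_{j_2}|)\min(|U_{j_3}|,|U_{j_4}|)$. The other five pairs are counted in the same way. Now apply (5) twice. ∎

**Lemma 5.** *Let $(v_a)$ be a union of $k$ linearly independent families in a real space of finite dimension. There is a symmetric relation on the indices, relating each to at most $18k$ indices, such that $v_{a_1}+v_{a_2}=v_{a_3}+v_{a_4}$ forces related entries in two different positions.*

*Proof.* Extend each family to a basis. For positive definite $Q$, let $\Phi(Q)=\sum_v\log(v^TQv)-k\log\det Q$, where the sum runs over the $k$ bases. By Hadamard's inequality, $\Phi$ is bounded below. Use as inner product a $Q$ within $1/4$ of the infimum, and let $u_a$ be $v_a$ normalized.

For every unit vector $u$ we have $\sum_a\langle u_a,u\rangle^2\le2k$. Otherwise, subtracting $\frac12\langle\cdot,u\rangle^2$ from the quadratic form would lower $\Phi$ by at least $k-k\log2>1/4$.

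Relate $a$ and $a'$ when $|\langle u_a,u_{a'}\rangle|\ge1/3$. Each index is then related to at most $18k$ indices. In a four-term identity, take the inner product with the longest vector. This shows that it is related to one of the other three. ∎

#### 3) Large Coefficients

Divide the levels with $2^j<\lambda^{300}$ into the 1200 blocks $\lambda^{i/4}\le2^j<\lambda^{(i+1)/4}$. It suffices to show that the part of $f$ in one block is flat. By (4), block $i$ has at most $\lambda^{(i+1)/4}$ frequencies, and $|\hat f|^2\le\lambda^{-i/4}$ on it.

**Step 1.** Remove $k=\lceil\sqrt\lambda\rceil$ layers from the block in turn. To build a layer $\Lambda$, scan the remaining frequencies and accept each one that is not in $\Lambda+\Lambda-\Lambda$ at that moment.

Within a layer, every solution of $a_1+a_2=a_3+a_4$ has two equal entries, so Lemma 4 applies with $\Delta=1$. By the triangle and Cauchy–Schwarz inequalities, the part of $f$ on all the layers has $L^4$ norm at most $C\sqrt k\le C\kappa^{1/4}$.

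**Step 2.** Let $V_j'$ be what remains of $V_j$. We may assume that something remains in the block. Let $\Lambda$ be the smallest layer and $m=|\Lambda|$, so that

$$m\le\lambda^{(i-1)/4}\le\lambda^{300}. \tag{6}$$

Define $\varphi:\mathbb Z^\Lambda\to\mathbb Z_M$ by $\varphi(v)=\sum_{a\in\Lambda}v(a)a$. Each remaining $\omega$ lies in $\Lambda+\Lambda-\Lambda$, so we can fix $v_\omega$ with $\varphi(v_\omega)=\omega$ and $\|v_\omega\|_1\le3$.

Let $E_*$ be the real span of the vectors in $\ker\varphi$ of $\ell_1$ norm at most 12. Every identity $a_1+a_2=a_3+a_4$ among remaining frequencies then holds for their vectors modulo $E_*$.

**Step 3.** Fix a level $j$ in the block. Among the subspaces $E$ spanned by $E_*$ and some $v_\omega$ with $\omega\in V_j'$, let $E_j$ maximize

$$|\{\omega\in V_j':v_\omega\in E\}|-\lceil2\kappa\rceil\dim(E/E_*).$$

Put $R_j=\{\omega\in V_j':v_\omega\in E_j\}$, $U_j=V_j'\setminus R_j$ and $d_j=\dim(E_j/E_*)$. Comparison with $E_*$ gives $|R_j|\ge2\kappa d_j$.

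By maximality and Lemma 1, the vectors of $U_j$ split into $\lceil2\kappa\rceil$ families that are independent modulo $E_j$, and hence modulo $E_*$. Apply Lemma 5 in $\mathbb R^\Lambda/E_*$ to any four levels, and then Lemma 4. The part of $f$ on $\bigcup_jU_j$ has $L^4$ norm at most $C\kappa^{1/4}$.

**Step 4.** The set $R_j$ lies in a test set of form (d), of order $d_j+\lceil m\log(2m)/\lambda\rceil$ and size at most $(2m+1)^3\le27/\eta$. From (3) and $\kappa d_j\le|R_j|/2$,

$$|R_j|\le3\kappa+2Dm\log(2m).$$

Set aside up to $\lceil3\kappa\rceil$ points of each $R_j$. Lemma 4, with all points related, bounds their joint contribution in $L^4$ by $C\kappa^{1/4}$. The block has $O(\log\lambda)$ levels, so by (6) the other points carry energy at most $CD\lambda^{-1/4}\log^2\lambda=o(1)$. The part of $f$ in the block is therefore flat.

#### 4) Small Coefficients

Now suppose that only levels with $2^j\ge\lambda^{300}$ occur. The real and imaginary parts of $f$ satisfy (4), so assume that $f$ is real. Put

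$$V=\bigcup_jV_j,\qquad\theta=\lambda^{-449},\qquad\rho=\lambda^{-40}.$$

**Step 1: clipping.** We claim that

$$g=P_Vg,\quad\|g\|_2\le1\quad\Longrightarrow\quad\|g-[g]_{\lambda^3}\|_2\le\theta. \tag{7}$$

Let $\|\phi\|_1=1$ and $0<r\le1$. The function $\hat\phi/\sqrt2$ is a convex combination of the functions $\omega\mapsto\alpha e_\omega(t)$ appearing in (b). By Hoeffding's inequality, some average of $\lceil C\lambda/r\rceil$ of them, multiplied by $\sqrt2$, is uniformly within $\sqrt r/4$ of $\hat\phi$. So a test set of that order lies between $\{|\hat\phi|^2>r\}$ and $\{|\hat\phi|^2\ge r/4\}$.

Summing (3) over at most $3\lambda$ levels gives

$$|V\cap\{|\hat\phi|^2>r\}|\le C\lambda^4/r+3\lambda\eta\,|\{|\hat\phi|^2\ge r/4\}|.$$

Integrate over $1/M\le r\le1$. The range $r<1/M$ contributes at most 1 to $\|P_V\phi\|_2^2$. By homogeneity, every $\phi$ satisfies

$$\|P_V\phi\|_2\le\lambda^3\|\phi\|_1+\theta\|\phi\|_2.$$

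For $\phi=g-[g]_{\lambda^3}$ we have $\lambda^3\|\phi\|_1+\|\phi\|_2^2=\langle g,\phi\rangle\le\|P_V\phi\|_2$. This proves (7).

**Step 2: neighbors.** Put $f_j=P_{V_j}f$ and $u_j=[f_j]_{\lambda^3}$. Let $\Xi$ be the set of frequencies at which $|\widehat{u_ju_{j'}}|\ge\rho$ for some $j,j'$. It is symmetric, and Parseval gives $|\Xi|\le n_0:=\lceil\lambda^{89}\rceil$. Call $a$ and $\omega$ *neighbors*, written $a\sim\omega$, if $\omega-a\in\Xi$.

For each $j$, repeatedly choose a translate of $\Xi$ that covers more than $2\kappa$ uncovered points of $V_j$. This stops before $n_0$ choices, since otherwise the union would violate (3) as a test set of form (a).

Delete the covered points and their negatives from $V_j$. Redefine $f_j$ and $u_j$ accordingly, keeping $\Xi$. Each of these functions changes by at most $\sqrt2n_0\lambda^{-150}\le\lambda^{-60}$ in $L^2$. Hence

$$\text{every $\omega$ has at most $2\kappa$ neighbors in each $V_j$,}\qquad|\widehat{u_ju_{j'}}|\le2\rho\ \text{ off }\Xi. \tag{8}$$

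By (7), $u=\sum_ju_j$ is within $o(1)$ of the original $f$. It remains to show that $\int u^4\le C\kappa$.

**Step 3: sampling.** Fix $j_1,j_2,j_3\le j_4$. Write $g_i=f_{j_i}$, $v_i=u_{j_i}$, $\tau=2^{-j_4}$ and

$$b=3\rho p^{-3/2}\sqrt\tau=3\lambda^{-7}\sqrt\tau.$$

Call $i\le3$ *sampled* if $2^{-j_i}\le\tau/p$. In that case put

$$g_i'=\sum_{a\in V_{j_i}}p^{-1}\delta_{i,a}\hat f(a)e_a,$$

where the selectors $\delta_{i,a}$ are independent Bernoulli variables of mean $p$. Otherwise $|V_{j_i}|\le p/\tau$, and we put $g_i'=g_i$. In both cases let $v_i'=v_i+g_i'-g_i$.

With probability $1-o(1)$, each $g_i'$ has at most $2p/\tau$ terms and, by Hoeffding's inequality, $\|v_i'\|_\infty\le2\lambda^3/p$. On this event, round the coefficients of $g_i'$ to obtain $q_i$ and $F$ as in (c). Applying (7) to $g_i$ and $pg_i'$ gives $\|[q_i]_{\lambda^3/p}-v_i'\|_2\le3\theta/p$. Thus

$$\|F\|_2\le\lambda^{75},\qquad\|F-v_1'v_2'v_3'\|_2\le C\lambda^{-377}.$$

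The test set $\{|\hat F|\ge b/2\}$ has order $\lceil2p/\tau\rceil$ and size at most $\lambda^{164}/\tau$. Outside it, $|\widehat{v_1'v_2'v_3'}|\ge b$ holds at no more than $C\lambda^{-740}/\tau$ points. By (3), with probability $1-o(1)$,

$$|\{\omega\in V_{j_4}:|\widehat{v_1'v_2'v_3'}(\omega)|\ge b\}|\le4\kappa p/\tau. \tag{9}$$

**Step 4: undoing the sampling.** Fix $\omega\in V_{j_4}$. Let $v_i''$ be $v_i'$ with the selectors of all neighbors of $\omega$ set to zero. By (8), $v_i''=v_i'$ for all $i$ with probability at least $1-6\kappa p$.

For $0\le i\le3$, let $Y_i$ be the conditional expectation of $\widehat{v_1''v_2''v_3''}(\omega)$ given the selectors with first index at most $i$. Write $\mu(\omega)=Y_0$. If $i$ is not sampled, then $Y_i=Y_{i-1}$. Otherwise

$$Y_i-Y_{i-1}=\sum_{a\in V_{j_i},\ a\not\sim\omega}(p^{-1}\delta_{i,a}-1)\hat f(a)\hat Q_i(\omega-a), \tag{10}$$

where $Q_i=\prod_{k<i}v_k''\prod_{i<k\le3}\mathbb Ev_k''$.

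Let $\tilde v_k$ be $v_k''$ or its mean, so that $\|\tilde v_k\|_2\le2/p$. Then $\tilde v_k-v_k$ consists of at most $2\kappa$ deleted coefficients and possibly a centered independent sum. For any fixed $v$ with $\|v\|_2\le2/p$, the Cauchy–Schwarz and Hoeffding inequalities give, with probability $1-o(1)$,

$$\|\widehat{(\tilde v_k-v_k)v}\|_\infty\le C(\sqrt\kappa+\sqrt\lambda/p)\lambda^{-150}/p\le\rho/2.$$

Apply this to each factor of $Q_i$ in turn, conditioning on the other. By (8), $|\hat Q_i|\le3\rho$ off $\Xi$ with probability $1-o(1)$. On that event, which depends only on earlier selectors, every summand in (10) has modulus at most $b$.

Suppose $Y$ is a constant $y_0$ plus independent centered terms bounded by $b\le|y_0|$. Then $\mathbb E|Y|^4\le C(\mathbb E|Y|^2)^2$, so the Paley–Zygmund inequality gives $\mathbb P(|Y|\ge|y_0|/2)\ge c$. Three conditional applications show that

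$$|\mu(\omega)|\ge8b\quad\Longrightarrow\quad\mathbb P\big(|\widehat{v_1'v_2'v_3'}(\omega)|\ge b\big)\ge c^3-o(1).$$

Take the expectation of the count in (9) on the event where (9) holds. It follows that $\mathcal B=\{\omega\in V_{j_4}:|\mu(\omega)|\ge8b\}$ has at most $C\kappa p/\tau$ points.

**Step 5: summation.** In $\int v_1v_2v_3v_4$, replace $v_4$ by $g_4$ at a cost of at most $\lambda^6\theta$, and apply Parseval. The frequencies in $\mathcal B$ contribute at most $\sqrt{\tau|\mathcal B|}\,\lambda^6\le C\lambda^{-4}$.

At the other frequencies, replace $\widehat{v_1v_2v_3}(\omega)$ by $\mu(\omega)$, one factor at a time. The terms $\mu(\omega)$ contribute at most $8b/\sqrt\tau=24\lambda^{-7}$. Put $\chi_j=|\hat f_j|+|\hat u_j-\hat f_j|$. Then $\chi_{j_k}$ dominates the coefficients of both $v_k$ and $\mathbb Ev_k''$. Writing $\{i,k,l\}=\{1,2,3\}$, we obtain

$$\Big|\int v_1v_2v_3v_4\Big|\le C\lambda^{-4}+\sum_{i=1}^32^{-(j_i+j_4)/2}\sum_{\substack{a\in V_{j_i},\ \omega\in V_{j_4}\\a\sim\omega}}(\chi_{j_k}*\chi_{j_l})(\omega-a).$$

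Now sum over the at most $(3\lambda)^4$ choices of levels. Since $\|\sum_j\chi_j\|_{\ell_2}\le2$, the convolutions sum over $j_k,j_l$ to at most 4 at every point. By (8) and (5), the remaining sum is at most $C\kappa$. Hence $\int u^4\le C\kappa$.

Together with the large coefficients, this proves the following.

**Lemma 6.** *If $V_0,\dots,V_J$ are disjoint, symmetric and scattered, and (4) holds, then $f=u+u'$ with $\|u\|_4\le C\kappa^{1/4}$ and $\|u'\|_2=o(1)$.*

### D. Short Descriptions of Channel Spectra

Let $h$ be $S$-sparse with $\|h\|_2=1$.

**Step 1: reduction to one function.** For $0\le r<L$ put $f^{(r)}(t)=\sqrt M\,h_{r+Lt}$. Parseval on $\mathbb Z_L$ gives $w_h=\sum_r|\hat f^{(r)}|^2$.

Let $f=3^{-1/2}\sum_r\gamma_rf^{(r)}$, with independent complex Gaussian $\gamma_r$ of unit variance. Then $3|\hat f(\omega)|^2$ is $w_h(\omega)$ times a standard exponential variable. By two applications of Markov's inequality, some realization has $\|f\|_2\le1$ and

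$$w_h\le3|\hat f|^2/\varepsilon\quad\text{outside a set of $w_h$-mass at most }3\varepsilon. \tag{11}$$

This $f$ is supported on at most $S$ points, so $\|f\|_{4/3}\le(K\lambda)^{-1/4}$.

**Step 2: a rough cover.** Put $a(\omega)=\frac12\max_\pm|\hat f(\pm\omega)|$ and $U_j=\{2^{-j-1}<a^2\le2^{-j}\}$ for $0\le j\le J$. Then $\sum a^2\le1/2$ and $\sum_j2^{-j}|U_j|\le1$. The energy of $f$ outside these sets is at most $2M2^{-J}=o(1)$.

While the remainder of $U_j$ violates (3) for some test set $W$, delete $W\cup-W$ from it. Let $V_j$ be the final remainder, $W_j^*$ the union of the sets $W\cup-W$, and $n_j$ the sum of the orders used. Then

$$\kappa n_j+\tfrac12\eta|W_j^*|\le|U_j|. \tag{12}$$

In particular, $W_j^*$ is empty for $j<j_0:=\lceil\log_2\kappa\rceil$.

With $V=\bigcup_jV_j$, Lemma 6 applies to $P_Vf/2$. Hölder's inequality gives

$$\|P_Vf\|_2^2=\langle f,P_Vf\rangle\le C(D/K)^{1/4}+o(1).$$

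We require $K\ge CD\varepsilon^{-8}$ with $C$ large. Then $\bigcup_j(U_j\cap W_j^*)$ carries all but $\varepsilon^2$ of the energy of $f$.

**Step 3: refining the cover.** Let $\Psi(v)=\frac12\|v\|_4^2-\operatorname{Re}\langle f,v\rangle$, so that $\Psi\ge-\frac12\lambda^{-1/2}$. Put $v^\circ=|v|^2v/\|v\|_4^2$, with $0^\circ=0$. The second derivative of $t\mapsto\|v+tu\|_4^2$ is at most $6\|u\|_4^2$, so

$$\Psi(v+u)\le\Psi(v)-\operatorname{Re}\langle f-v^\circ,u\rangle+\tfrac32\|u\|_4^2.$$

Start from $v=0$ and run stages $j=j_0,\dots,J$ without restarting. At stage $j$, while some $\omega\in W_j^*$ has $|\hat f(\omega)-\widehat{v^\circ}(\omega)|>\frac12 2^{-j/2}$, add $\frac1{12}\alpha2^{-j/2}e_\omega$ to $v$. For a suitable $\alpha\in\{\pm1,\pm\mathrm i\}$, this lowers $\Psi$ by at least $2^{-j}/60$. The numbers $k_j$ of updates therefore satisfy

$$\sum_j2^{-j}k_j\le30\lambda^{-1/2}. \tag{13}$$

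At the end of stage $j$, define

$$W_j=\Big\{\omega\in W_j^*\setminus\bigcup_{i<j}W_i:\ \max_\pm|\widehat{v^\circ}(\pm\omega)|\ge\tfrac34 2^{-j/2}\Big\}.$$

On $W_j$ we have $2^{-j}\le64a^2$, so $\sum_j2^{-j}|W_j|\le32$. Since $\sqrt2-\frac12>\frac34$, each point of $U_j\cap W_j^*$ lies in some $W_i$ with $i\le j$. At such a point, $|\hat f|^2\le4\cdot2^{-i}$.

**Step 4: the cost.** The *message* of stage $j$ consists of its list of test sets, with their orders, and its multiset of updates $(\omega,\alpha)$. The messages up to stage $j$ determine $W_j$. With $q=\eta/\lambda$, give a message the cost

$$c_j=\log2+C\lambda n_j+k_j\log(1/q)+8q|W_j^*|.$$

For large $C$, the count of test sets shows that $e^{-C\lambda n_j}$ sums to at most 2 over all lists. Given a list, $q^{k_j}$ sums over all multisets to $(1-q)^{-4|W_j^*|}\le e^{8q|W_j^*|}$. Hence $e^{-c_j}$ sums to at most 1 over all messages.

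By (12) and (13), $\sum_{j\ge j_0}2^{-j}c_j\le C/D+o(1)$. Arrange the message sequences of all $h$ in a tree according to their initial segments. Using (11), we obtain the following.

**Lemma 7.** *There is a finite deterministic tree with root at level $j_0-1$ and leaves at level $J$. Each vertex at a level $j\ge j_0$ carries a set $W_j$ and a cost $c_j\ge0$, and $\sum e^{-c_j}\le1$ over the children of any vertex. Along every path the sets are disjoint and*

$$\sum_j2^{-j}|W_j|\le32,\qquad\sum_j2^{-j}c_j\le C_1/D, \tag{14}$$

*where $C_1\ge1$ is absolute. Every unit $S$-sparse $h$ has a path for which*

$$\mathcal G_h=\bigcup_j\{\omega\in W_j:w_h(\omega)\le12\cdot2^{-j}/\varepsilon\}$$

*satisfies $w_h(\mathcal G_h)\ge1-6\varepsilon$.*

### E. Concentration along the Tree

Fix $0<s<1$ and 1-Lipschitz functions $\phi_j:\mathbb R\to\mathbb R$. For any path and any unit $S$-sparse $h$, put

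$$\Delta_j(h)=2^{-j/2}\sum_{\omega\in W_j}\big[\mathbb E\phi_j(\operatorname{Re}z_\omega(h))-\phi_j(\operatorname{Re}z_\omega(h))\big].$$

Bounding each level separately would lose a logarithm, so we use backward induction. For a vertex $\nu$ at level $j$ and $\zeta\in\mathbb C^N$, define

$$Z_\nu(\zeta)=\sup\Big\{\operatorname{Re}\sum_n\zeta_nh_n+\sum_{i>j}\Big[\Delta_i(h)-s(2-2^{j+1-i})w_h(W_i)-\frac{\pi c_i}{s2^i}\Big]\Big\}.$$

The supremum is over all unit $S$-sparse $h$ and all paths through $\nu$.

**Step 1: choosing a child.** Let $\nu$ be at level $j-1$ and let $\nu'$ be a child. Put $t=s2^j/\pi$ and $\ell^2=\sum_{i\ge j}2^{-i}w_h(W_i)$.

Let $Y_{\nu'}$ be the supremum defining $Z_{\nu'}(\zeta)$ with $\Delta_j(h)$ added inside. Let $\tilde Y_{\nu'}$ be the same supremum with $\Delta_j(h)-s2^j\ell^2$ added instead. Comparing coefficients gives

$$Z_\nu(\zeta)=\max_{\nu'}\big(\tilde Y_{\nu'}-c_j(\nu')/t\big).$$

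Since the $W_i$ are disjoint, $\sum_{i\ge j}\Delta_i(h)$ is $\ell$-Lipschitz in $\mathbf X$. Both pilot types are $\sqrt{2\pi}$-Lipschitz images of a standard real Gaussian vector $g$. For type (ii), take the phases to be $2\pi$ times the normal distribution function of the coordinates. Maximizing over $\ell$ gives, for all $g,g'$,

$$t\tilde Y_{\nu'}(g)\le tY_{\nu'}(g')+\tfrac12\|g-g'\|_2^2.$$

Lemma 2 and $\sum e^{-c_j}\le1$ now yield

$$\mathbb Ee^{tZ_\nu(\zeta)}\le\exp\big(t\max_{\nu'}\mathbb EY_{\nu'}\big). \tag{15}$$

**Step 2: linearizing one level.** In $Y_{\nu'}$, only $\Delta_j$ depends on the pilot symbols that fold onto $W_j$. Condition on the other symbols, symmetrize, and apply Lemma 3. The random signs are absorbed by the symmetry of the pilots. This gives $\mathbb EY_{\nu'}\le\mathbb EZ_{\nu'}(\zeta+\zeta')$, where

$$\zeta_n'=2^{1-j/2}N^{-1/2}\sum_{k\bmod M\in W_j}\mathbf X'(k)e^{-2\pi\mathrm ikn/N}$$

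and $\mathbf X'$ is an independent copy of $\mathbf X$.

Both types are rotation invariant and satisfy $\mathbb Ee^{r\operatorname{Re}\mathbf X(k)}\le e^{r^2/4}$. Therefore, for $|\alpha|=1$,

$$\mathbb Ee^{r\operatorname{Re}(\alpha\zeta_n')}\le\exp(r^22^{-j}|W_j|/M). \tag{16}$$

**Step 3: induction.** For $\beta>0$ let

$$\Gamma(\zeta)=\frac1\beta\log\sum_n\sum_{\alpha\in\{\pm1,\pm\mathrm i\}}\exp\big(\beta\sqrt{2S}\operatorname{Re}(\alpha\zeta_n)\big).$$

At a leaf, $Z_\nu(\zeta)\le\sqrt S\|\zeta\|_\infty\le\Gamma(\zeta)$. By (16) and Jensen's inequality,

$$\mathbb E\Gamma(\zeta+\zeta')\le\Gamma(\zeta)+2\beta S2^{-j}|W_j|/M.$$

Induction from the leaves, using Steps 1 and 2, shows that for $\nu$ at level $j-1$,

$$\mathbb EZ_\nu(\zeta)\le\max_{\nu'}\mathbb EY_{\nu'}\le\Gamma(\zeta)+\frac{2\beta S}{M}\max_{\text{paths through }\nu}\ \sum_{i\ge j}2^{-i}|W_i|.$$

At the root, with $\zeta=0$, the right side is at most $\beta^{-1}\log(4N)+64\beta S/M$. For the best $\beta$ this is at most $23/\sqrt K$.

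By (15) and Markov's inequality, $Z_{\rm root}(0)\le23/\sqrt K+s$ except with probability $e^{-s^2\kappa/\pi}$. By (14), the terms subtracted in $Z_{\rm root}$ total at most $2s+\pi C_1/(Ds)$. Applying the argument also to $-\phi_j$ gives the following.

**Lemma 8.** *If $D\ge\pi C_1/s^2$ and $K\ge(23/s)^2$, then with probability at least $1-2e^{-\lambda}$, we have $|\sum_j\Delta_j(h)|\le5s$ for all paths and all unit $S$-sparse $h$.*

### F. From Concentration to the Isometry Bounds

Put $R=5/\varepsilon$ and $s=\varepsilon/(10R)$. Choose $D$ and then $K$ to meet the requirements of Lemma 8 and Section III-D. The function $\psi_j(r)=\min(r^2,R^22^{-j})$ is $2R2^{-j/2}$-Lipschitz. Apply Lemma 8 with $\phi_j=2^{j/2}\psi_j/(2R)$. On its event,

$$\Big|\sum_j\sum_{\omega\in W_j}\big[\psi_j(\operatorname{Re}z_\omega(h))-\mathbb E\psi_j(\operatorname{Re}z_\omega(h))\big]\Big|\le\varepsilon. \tag{17}$$

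Take a unit $S$-sparse $h$ and its path from Lemma 7. For $\omega\in\mathcal G_h\cap W_j$, the inequality $\psi_j(r)\ge r^2-2^jr^4/R^2$ and (2) give

$$\mathbb E\psi_j(\operatorname{Re}z_\omega)\ge(\tfrac12-\varepsilon)w_h(\omega).$$

Hence

$$\sum_\omega(\operatorname{Re}z_\omega(h))^2\ge(\tfrac12-\varepsilon)(1-6\varepsilon)-\varepsilon\ge\tfrac12-5\varepsilon.$$

Adding the same bound for $-\mathrm ih$ gives $\|Ah\|_2^2\ge1-10\varepsilon$.

For type (ii) we also have $|z_\omega|^2\le Lw_h(\omega)$. If $\varepsilon\le1/L$, the truncation in $\psi_j$ is therefore inactive on $\mathcal G_h$. The frequencies outside $\mathcal G_h$ contribute at most $6\varepsilon L$. So (17) gives $\sum_\omega(\operatorname{Re}z_\omega)^2\le\frac12+\varepsilon+6\varepsilon L$, and thus $\|Ah\|_2^2\le1+14\varepsilon L$.

Taking $\varepsilon=\delta/14$ in the first case and $\varepsilon=\delta/(14L)$ in the second proves the main result.

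**Theorem 1.** *For each $0<\delta<1$ there is a constant $C_\delta$ with the following properties. Let $A$ be the matrix in (1).*

*(a) For either pilot type and any $L$, if $M\ge C_\delta S\log N$, then with probability at least $1-2e^{-M/(C_\delta S)}$,*

$$\|Ah\|_2^2\ge(1-\delta)\|h\|_2^2\quad\text{for all $S$-sparse }h.$$

*(b) For type (ii), if $M\ge C_{\delta/L}S\log N$, then with probability at least $1-2e^{-M/(C_{\delta/L}S)}$,*

$$(1-\delta)\|h\|_2^2\le\|Ah\|_2^2\le(1+\delta)\|h\|_2^2\quad\text{for all $S$-sparse }h.$$

## IV. OFDM Channel Estimator

### A. Formulation and Recovery Guarantee

Given a noise bound $\|\xi\|_2\le\sigma$, let $h^\sharp$ solve

$$\min_{h'}\|h'\|_1\quad\text{s.t.}\quad\|Ah'-y\|_2\le\sigma. \tag{18}$$

A lower isometry bound and a bound on the columns suffice to analyze (18), by an argument from [18], [19] that is also used in [5].

Apply Theorem 1(a) with $\delta=1/2$ and sparsity $64S$. By (2), each squared column norm of $A$ is an average of $M$ independent, uniformly subexponential variables of mean 1. By Bernstein's inequality, all of them are at most 2 except with probability $Ne^{-cM}$.

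Given $v\ne0$, draw $64S$ indices independently with probabilities $|v_n|/\|v\|_1$. Let $v'$ be the average of the corresponding coordinate vectors, each multiplied by $\|v\|_1v_n/|v_n|$. Then $v'$ is $64S$-sparse and has mean $v$, so

$$\tfrac12\|v\|_2^2\le\tfrac12\mathbb E\|v'\|_2^2\le\mathbb E\|Av'\|_2^2\le\|Av\|_2^2+\frac{\|v\|_1^2}{32S}.$$

Hence $\|v\|_2\le\sqrt2\|Av\|_2+\|v\|_1/(4\sqrt S)$.

Let $h_{[S]}$ keep the $S$ largest entries of $h$, and take $v=h^\sharp-h$. Feasibility gives $\|Av\|_2\le2\sigma$. Minimality gives $\|v\|_1\le2\sqrt S\|v\|_2+2\|h-h_{[S]}\|_1$. Substituting these bounds proves the following.

**Theorem 2.** *Let $A$ be as in (1), with either pilot type and any $L$. If $M\ge CS\log N$, then with probability at least $1-3e^{-cM/S}$, for all $h\in\mathbb C^N$ and all $\|\xi\|_2\le\sigma$,*

$$\|h^\sharp-h\|_2\le\frac{\|h-h_{[S]}\|_1}{\sqrt S}+4\sqrt2\,\sigma.$$

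### B. Lower Bound on the ADC Speed

Suppose that some estimator has error at most $\sigma/\alpha$ for all $S$-sparse channels and all noise of norm at most $\sigma$, where $0<\alpha<1$. The data $y=0$ with $\sigma=\|Ah\|_2$ are consistent with both $h$ and $-h$. Therefore

$$\|Ah\|_2\ge\alpha\|h\|_2\quad\text{for all $S$-sparse }h. \tag{19}$$

Let $2\le S\le N$ and $L\ge2$, and assume that (19) has probability at least $1/2$. Then $M\ge S$.

**Step 1.** Put $k=\lfloor S/2\rfloor$. There are at least $(N/4k)^{k/2}$ subsets of size $k$ whose pairwise intersections have fewer than $k/2$ points [20, Lemma 10.12]. Their normalized indicators are at mutual distance at least 1.

By Markov's inequality, with probability at least $3/4$, at least half of them have $\|Ah\|_2^2\le8$. If (19) also holds, a volume comparison in $\mathbb C^M$ gives

$$\tfrac12(N/4k)^{k/2}\le(1+6/\alpha)^{2M}.$$

Together with $M\ge S$, this gives $M\ge c_\alpha S\log(N/S)$.

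**Step 2.** If $h$ is supported on multiples of $L$, then

$$\|Ah\|_2^2=\sum_\omega|g_\omega|^2w_h(\omega),\qquad g_\omega=L^{-1/2}\sum_{k\equiv\omega}\mathbf X(k). \tag{20}$$

The $g_\omega$ are independent. The probability that $|g_\omega|^2\le\alpha^2/2$ is at most $7/8$, by the Paley–Zygmund inequality. It is positive for every $L\ge2$, and by the central limit theorem it is bounded below in terms of $\alpha$ alone.

Put $B=\lceil8M/(\alpha^2S)\rceil$, and take $\lfloor M/(2B+1)\rfloor$ disjoint arcs of $2B+1$ frequencies. Suppose that $M$ is large and $M/S\le c_\alpha\log M$, with $c_\alpha$ small. With probability at least $9/10$, some arc has $|g_\omega|^2\le\alpha^2/2$ throughout.

Let $\omega_0$ be the center of the first such arc. Set $h_{Lt}=S^{-1/2}e_{\omega_0}(t)$ for $0\le t<S$, and $h=0$ elsewhere. At distance $d$ from $\omega_0$ we have $w_h\le M/(4Sd^2)$, so the mass outside the arc is at most $\alpha^2/16$.

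Given $\omega_0$, each $|g_\omega|^2$ outside the arc has mean at most 2. By (20) and Markov's inequality, $\|Ah\|_2<\alpha$ with probability at least $\frac9{10}\cdot\frac34>\frac12$. This contradicts the assumption, so $M\ge c_\alpha S\log M\ge c_\alpha S\log S$. For bounded $M$, the same conclusion follows from $M\ge S$.

Adding the two bounds gives the following.

**Theorem 3.** *Let $A$ be as in (1), with either pilot type, $L\ge2$ and $2\le S\le N$. If (19) holds with probability at least $1/2$, then $M\ge c_\alpha S\log N$, where $c_\alpha>0$ depends only on $\alpha$.*

Formula (20) also explains why Theorem 1(b) excludes Gaussian pilots. Fix $L$, let $M\to\infty$, and let $M/S$ be of order $\log M$. With probability tending to one, there are $d=\lfloor\log_6(M/S)\rfloor$ frequencies with $|g_\omega|^2\ge\frac12\log M$. By the pigeonhole principle, there are $S$ points $t$ on which each of these $d$ characters stays in an arc of length $\pi/3$. The normalized indicator of the taps $Lt$ then has $\|Ah\|_2^2\ge\frac38d(S/M)\log M$, which tends to infinity.

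## V. Conclusions

For uniform downsampling by a factor of at least two, sparsity at least two, and either pilot type of [1], the ADC speed needed for uniformly stable channel estimation has order exactly $S\log N$. Ordinary $\ell_1$ minimization attains it. Unit-amplitude pilots also give the full RIP at this order when the downsampling ratio is fixed.

The constants in the proof are very large, so the results identify the scaling and do not supply practical design values. Whether the lower isometry bound holds at the same speed for every fixed sampling set is not settled here.
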